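# A Short Proof of the Index Rule to Prevent Defaults at Nonnegative Resource Prices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ayesta, Erausquin, Ferreira and Jacko modelled the funding of companies at risk of default as a discounted restless bandit. Under a condition on the transition probabilities, they gave its Whittle index in closed form. We give a short proof of their theorem, under the same condition, using only the Bellman equation and the intermediate value theorem. The proof covers every nonnegative price of the resource. It covers every real price when the indices are nonnegative, which holds whenever funding does not reduce the probability of recovery. In the remaining situation, a negative price together with a negative index, we show by an example that the original statement can fail.

**Keywords:** Restless Bandits, Whittle Index, Bellman Equation, Default Risk.

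## 1 Introduction

A public agency with a limited budget may help companies that are close to default, or it may help healthy companies to stay healthy. In [2] this choice is formulated as a restless bandit problem in the sense of [10], where each company is in a good state, in a bad state, or in default. Charging a price for the resource separates the problem into one problem per company. The main result, [2, Theorem 3.2], attaches an explicit index to each state, such that funding is optimal at prices below the index and not funding is optimal at prices above it.

The argument in [2] is the only proof of this result that we know of, and it has three stages. Threshold policies are shown to be optimal by contradiction. The LP-indexability criterion of [6] is then invoked, which requires sign conditions on marginal resource consumptions. Finally, the indices are computed from balance equations for rewards and consumptions.

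Several other works are related. In [5] a closed-form index is obtained for a wireless scheduling model with a good and a bad state. The sufficient conditions in [1] give indexability of any finite arm whose discount factor is below $1/2$. For the average criterion, [3] deduces indexability from threshold optimality and monotonicity of resource consumption. In [4] a given arm is tested by an algorithm that follows the zeros of the advantage of the active action along a sequence of policies.

In this note we also work with the advantage of funding, and we need its zeros in only one state. Suppose that funding does not hinder recovery. Then the advantage is at least as large in the bad state as in the good state. Hence, at any price that makes the good state indifferent, an optimal policy is already known, and indifference becomes a linear equation in the price. The advantage in the good state therefore has just one zero, and continuity determines its sign at all other prices. The bad state reduces to a comparison of two numbers.

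The model, the index formulas and the ordering of the two states come from [2]. The index as an indifference price is due to [10], and we state indexability in the sign form used in [7]. Eliminating a state in which the action is known is a standard device, used for instance in [9]. Our contribution is the short argument built from these ingredients, together with a counterexample at negative prices.

Section 2 recalls the model and Section 3 states the results. Section 4 compares them with [2] and gives the counterexample. The proofs are in Appendices A and B.

## 2 Problem and model description

The theorem concerns a single company, so we omit the company subscript used in [2]. The states are $G$ (good), $B$ (bad) and $D$ (default). In each period the company is either funded ($a=1$), which uses $w>0$ units of resource, or not funded ($a=0$). A default costs $c>0$. Its one-period probability in state $B$ is $d_0=d$ without funding and $d_1=\mu d$ with funding, where $0<d\le1$ and $0<\mu<1$. With the states in the order $G,B,D$, the transition matrices are

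$$
P^a=\begin{pmatrix} p^a_{G,G}&p^a_{G,B}&0\\ p^a_{B,G}&p^a_{B,B}&d_a\\ 0&0&1\end{pmatrix},\qquad a\in\{0,1\}.
$$

The expected one-period default costs are $C^a_B=cd_a$ and $C^a_G=C^a_D=0$. The discount factor satisfies $0\le\beta<1$.

### 2.1 Optimization problem

Let $\nu$ be the price of one unit of resource. Written with costs instead of rewards, Problem (5) of [2] is

$$
J_n=\min_\pi\ \mathbb E^\pi\left[\sum_{t=0}^\infty\beta^t\left(C^{a(t)}_{X(t)}+a(t)\,\nu w\right)\,\middle|\,X(0)=n\right], \tag{1}
$$

where $X(t)$ and $a(t)$ are the state and the action in period $t$, and $\pi$ ranges over randomized non-anticipative policies. Since $\nu$ is the Lagrange multiplier of a budget inequality, the allocation problem uses only $\nu\ge0$.

We use one standard fact about finite discounted Markov decision processes [8, Chapter 6]. The optimal costs satisfy the Bellman equation

$$
J_n=\min\{Q_n^0,Q_n^1\},\qquad Q^a_n=C^a_n+a\nu w+\beta\sum_m p^a_{n,m}J_m, \tag{2}
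$$

and a stationary deterministic policy is optimal from every initial state if and only if it chooses a minimizing action in every state. Such an action is called *optimal* in that state. The *advantage of funding* is

$$
A_n=Q^0_n-Q^1_n .
$$

Funding is optimal in $n$ exactly when $A_n\ge0$, and not funding is optimal exactly when $A_n\le0$. Each $J_n$ is a minimum of finitely many affine functions of $\nu$, one per stationary deterministic policy. Hence $A_n$ is continuous in $\nu$.

## 3 Dynamic optimal policy

Put $\Delta_G=p^1_{G,G}-p^0_{G,G}$ and $\Delta_B=p^1_{B,G}-p^0_{B,G}$. Assumption (7) of [2] reads

$$
\frac{\Delta_B}{\Delta_G}\ge1\quad\text{or}\quad\Delta_G=0. \tag{3}
$$

**Remark 1.** *Under (3) there are two cases. If $\Delta_B\ge0$, then $0\le\Delta_G\le\Delta_B$. If $\Delta_B<0$, so that funding hinders recovery, then $\Delta_G\le0$.*

Define

$$
f=\frac{\beta p^0_{G,B}}{1-\beta p^0_{G,G}},\qquad r_a=\beta\left(p^a_{B,G}f+p^a_{B,B}\right),\qquad \phi=\frac{\beta\Delta_G(1-f)}{1-r_1},\qquad \theta=\frac{r_1-r_0}{1-r_0}.
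$$

Since $\beta<1$, the numbers $f,r_0,r_1$ lie in $[0,1)$. The index values are

$$
\nu_D=0,\qquad \nu_G=\frac{\mu cd}{w}\,\frac{\phi}{1-\phi},\qquad \nu_B=\frac{cd}{w}\,(1-\mu-\theta). \tag{4}
$$

These agree with formulas (9)–(13) of [2], because $p^1_{G,B}-p^0_{G,B}=-\Delta_G$. The proof will show that $\phi\ne1$ under (3).

The first result settles state $B$ whenever state $G$ can be left unfunded. It does not need (3).

**Proposition 3.1.** *Let $\nu\ge0$, suppose that $A_G\le0$, and put*

$$
y_a=\frac{cd_a+a\nu w}{1-r_a},\qquad a\in\{0,1\}.
$$

*Then $J_G=fJ_B$, action $a$ is optimal in $B$ if and only if $J_B=y_a$, and $\operatorname{sgn}A_B=\operatorname{sgn}(\nu_B-\nu)$.*

*Proof.* See Appendix A. □

**Theorem 3.2** (Index rule)**.** *Assume (3). For every $\nu\ge0$ and every state $n$,*

$$
\operatorname{sgn}A_n=\operatorname{sgn}(\nu_n-\nu). \tag{5}
$$

*That is, in Problem (1):*

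1. *funding is optimal in state $n$ if and only if $\nu\le\nu_n$;*
2. *not funding is optimal in state $n$ if and only if $\nu\ge\nu_n$.*

*If $\nu_G\ge0$ and $\nu_B\ge0$, the same holds for every real $\nu$. This applies whenever $\Delta_B\ge0$, since then $0\le\nu_G\le\nu_B$.*

*Proof.* See Appendix B. □

## 4 Discussion

### 4.1 Comparison with the original theorem and proof

Theorem 3.2 of [2] asserts the two "if" implications above. Theorem 3.2 here also gives their converses. The threshold property, which is the subject of Appendix A of [2], becomes the inequality $A_B\ge A_G$, read off term by term from (6) and (7) below. No indexability criterion is used, no marginal resource consumption is computed, and the advantages are never shown to be monotone in the price.

Negative indices are not contemplated in [2], whose Section 4 states that the indices are nonnegative. In that setting Theorem 3.2 gives the whole original statement, for all real prices. Condition (3) does allow negative indices, however, and then the original statement can be false at negative prices.

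### 4.2 A negative price with a negative index

Take $\beta=4/5$, $\mu=d=1/2$, $c=20$, $w=1$ and

$$
P^0=\begin{pmatrix}1&0&0\\ 1/2&0&1/2\\0&0&1\end{pmatrix},\qquad
P^1=\begin{pmatrix}1&0&0\\ 0&3/4&1/4\\0&0&1\end{pmatrix}.
$$

Here $\Delta_G=0$, so (3) holds. Also $f=r_0=0$ and $\theta=r_1=3/5$, so $\nu_B=-1$.

Let $\nu=-2<\nu_B$. Funding is optimal in $G$ and in $D$, where it earns a subsidy and has no other effect. If it were also optimal in $B$, as the unrestricted statement claims, then always funding would be an optimal policy. Starting from $B$, this policy costs

$$
\frac{5}{1-3/5}-\frac{2}{1-4/5}=\frac52 .
$$

Withholding funds in the first period and funding ever after costs only $10-8=2$. Hence $A_B<0$ although $\nu<\nu_B$.

Both inequalities are strict, so they persist when $p^1_{G,G}$ is lowered slightly. This gives counterexamples with $\Delta_B/\Delta_G\ge1$ as well. The extra hypothesis for negative prices in Theorem 3.2 therefore cannot be dropped under either alternative in (3).

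### 4.3 The $\beta=1$ case

The undiscounted problem is treated separately in [2], with default assumed certain under every policy. Then $f=1$, $\phi=0$ and $\theta=1-\mu$, so all three values in (4) vanish. The default cost is the same under all policies. Thus never funding is optimal for $\nu\ge0$, and always funding is optimal for $\nu\le0$, with cost $-\infty$ if $\nu<0$. The two "if" implications are immediate in this case.

## Appendix A: Proof of Proposition 3.1

Since $\nu\ge0$, we have $J_D=0$. Since $A_G\le0$, we have $J_G=Q^0_G=\beta(p^0_{G,G}J_G+p^0_{G,B}J_B)$, that is, $J_G=fJ_B$. Substituting in (2) gives

$$
Q^a_B-J_B=(1-r_a)(y_a-J_B).
$$

The left side is nonnegative, and it vanishes exactly when $a$ is optimal in $B$. So $J_B=\min\{y_0,y_1\}$, and the optimal actions are those attaining this minimum. Thus $A_B$ has the sign of

$$
(1-r_1)(y_0-y_1)=cd(1-\theta)-\mu cd-\nu w=w(\nu_B-\nu). \qquad\square
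$$

## Appendix B: Proof of Theorem 3.2

In state $D$ we have $A_D=-\nu w$, which gives (5).

Let $\nu\ge0$, so that all costs are nonnegative and $J_D=0$. Never funding costs at most $c$, because default occurs at most once. Also, $J_G\le Q^0_G$ gives $J_G\le fJ_B$. Hence

$$
0\le J_G\le J_B\le c .
$$

As the rows of $P^a$ sum to one, (2) yields

$$
A_G=\beta\Delta_G(J_B-J_G)-\nu w, \tag{6}
$$

$$
A_B=\beta\Delta_B(J_B-J_G)-\nu w+(1-\mu)\,d\,(c-\beta J_B). \tag{7}
$$

**1. The case $\nu\ge0$ and $\Delta_B\ge0$.** Here $0\le\Delta_G\le\Delta_B$, so (6) and (7) give

$$
A_B\ge A_G\qquad\text{and}\qquad-\nu w\le A_G\le c-\nu w .
$$

The continuous function $A_G$ is thus nonnegative at $\nu=0$ and negative for large $\nu$, so it has a zero in $[0,\infty)$.

Let $\nu$ be any such zero. Then $A_B\ge A_G=0$, and Proposition 3.1 gives $J_G=fJ_B$, $J_B=y_1$ and $\nu\le\nu_B$. Equation (6) becomes

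$$
\nu w=\beta\Delta_G(1-f)\,y_1=\phi\,(\mu cd+\nu w).
$$

Since $\mu cd>0$, this forces $\phi\ne1$ and $\nu=\nu_G$. Therefore $\nu_G$ is the only zero, and $0\le\nu_G\le\nu_B$. By continuity, $A_G$ is positive on $[0,\nu_G)$ and negative on $(\nu_G,\infty)$. This is (5) for $G$.

For $\nu\ge\nu_G$, Proposition 3.1 gives (5) for $B$. For $0\le\nu<\nu_G$, we have $A_B\ge A_G>0$ and $\nu<\nu_B$, so (5) holds for $B$ again.

**2. The case $\nu\ge0$ and $\Delta_B<0$.** Here $\Delta_G\le0$, so $\phi\le0$ and, by (6), $A_G\le0$. Proposition 3.1 gives (5) for $B$, and also $J_B-J_G=(1-f)J_B>0$. By (4) and (6), both $\nu_G-\nu$ and $A_G$ are nonpositive, and each vanishes exactly when $\nu=\beta\Delta_G=0$. This is (5) for $G$.

**3. The case $\nu<0$ and $\nu_G,\nu_B\ge0$.** By (5) at price zero, always funding minimizes the expected discounted default cost from every state. At a negative price it also collects the largest possible subsidy, whereas a policy that starts by not funding collects strictly less. Hence $A_n>0$ for every $n$, which is (5) because $\nu<0\le\nu_n$. □
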